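\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Image}{Image}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}

\begin{document}
\title{A short convergence proof for distributed least square algorithms with block-partitioned data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Huang and Meng for three distributed least square algorithms, in which every agent holds one block of a linear equation. Firstly, we treat the homogeneous partition. One substitution and one differentiation turn the algorithm into a damped oscillator with symmetric coefficients. The energy of this oscillator plus the energy of its time derivative satisfies $\dot V\le-2\alpha V$, which gives exponential convergence with an explicit rate. Secondly, we show that the algorithms for the two heterogeneous partitions are instances of the same system. All three theorems, including the solvability test, are obtained under their original assumptions. The proof needs no eigenvalue analysis of a nonsymmetric matrix, no Jordan form, no invariance principle, and no construction of an equilibrium.
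\end{abstract}

\begin{IEEEkeywords}
Distributed algorithms, least square solution, energy method, exponential convergence
\end{IEEEkeywords}

\section{Introduction}
When the data of a linear equation $Ax=b$ are spread over a network, the agents have to solve it by exchanging states with their neighbors. For agents that hold complete rows, an exact solution is computed in \cite{MLM} and a least square solution in \cite{LLAS,WZMC}. Agents that hold complete columns are considered in \cite{ZC}, together with a test of solvability. A recent account of continuous-time solvers is \cite{WS}.

A single row or column may already be too large for one agent. The double-layered networks of Wang, Mou and Anderson \cite{WMA} let each agent hold a small block, provided that an exact solution exists. Huang and Meng \cite{HM} removed this proviso. They designed three algorithms, for three partitions of $A$, and proved that each converges exponentially to a least square solution and reveals whether that solution is exact. No rank condition is imposed.

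Their proof is spectral. It locates the eigenvalues of a nonsymmetric three-by-three block matrix by a case analysis, excludes Jordan chains at zero, constructs an equilibrium, and identifies the limit. These steps are then repeated for the third algorithm, which contains weights. Later work on block partitions studies other algorithms, derived from constrained optimization. Huang, Meng and Sun \cite{HMS} analyze primal--dual algorithms by KKT conditions and Lyapunov stability, and Pham and Ahn \cite{PA} use a proximal ADMM. For general primal--dual flows, exponential convergence without rank conditions is obtained in \cite{OPJ} from error-bound inequalities.

The aim of this paper is to prove the theorems of \cite{HM}, for the same algorithms, by one differential inequality. The simplification has three parts.

(1) The averaging filter is absorbed into the unknowns. The coupled first-order equations then collapse to $\ddot q+H\dot q+\Lambda^2q=0$, with $H$ and $\Lambda$ symmetric and positive semidefinite.

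(2) A sum of four squared norms decays exponentially along this equation. It bounds the velocities of all states, so the existence of a limit and the rate of convergence come from a single estimate.

(3) A rescaling removes the weights from the third algorithm, so that the analysis is done only once.

The tools have earlier sources. Platt and Barr \cite{PB} differentiated a multiplier flow to obtain a damped mass equation and used its mechanical energy. The semistability of matrix second-order systems was characterized by Bernstein and Bhat \cite{BB}. Energies of time derivatives are a familiar device for damped evolution equations; see, e.g., \cite{ACK}. Auxiliary variables that decouple the least square cost are used for algorithm design in \cite{HMS,PA}. Our contribution is the reduction in (1) and the resulting proof, which relies on no theorem from these papers.

Section II fixes the notation. Section III states the key lemma and treats the homogeneous partition, Section IV treats the heterogeneous partitions, and Section V concludes. The proofs are in the appendices.

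\section{Preliminaries and problem formulation}
All vectors and matrices are real. We write $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix norm, $1_k$ for the all-ones vector, $I_k$ for the identity, and $\otimes$ for the Kronecker product. The symbols $\col$ and $\diag$ denote vertical and block diagonal stacking. Double indices are stacked in lexicographic order.

For arbitrary $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the equation to be solved is
\begin{align}\label{eq}
Ax=b.
\end{align}
A least square solution is a minimizer $x^*$ of $\Vert Ax-b\Vert^2$, or equivalently a solution of $A^T(Ax^*-b)=0$.

Two textbook facts are used. First, the Laplacian $L_{\mathcal G}$ of a connected undirected graph $\mathcal G$ is symmetric positive semidefinite, and its kernel consists of the constant vectors. Second, a symmetric positive semidefinite matrix $M$ is orthogonally diagonalizable. Hence it has a symmetric square root, and $v^TMv=0$ implies $Mv=0$. If $\mu>0$ is a lower bound for its positive eigenvalues, then also
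\begin{align}
v^TMv&\ge\mu\Vert v\Vert^2 &&\text{for } v\perp\ker M,\label{f1}\\
\Vert M^2v\Vert&\ge\mu\Vert Mv\Vert &&\text{for all } v.\label{f2}
\end{align}

\section{Convergence under homogeneous partition}
Here $mn$ agents form a grid. Agent $ij$ knows the entry $A_{ij}$ and a scalar $b_{ij}$, where $\sum_jb_{ij}=b_i$. Let $A_i$ be the $i$th row of $A$. The agents of row $i$ communicate over a graph $\mathcal G^R_i$, and those of column $j$ over a graph $\mathcal G^c_j$. The neighbor sets of agent $ij$ in these graphs are $\mathcal N^R_{ij}$ and $\mathcal N^c_{ij}$.

\begin{Assumption}\label{as1}
Every $\mathcal G^R_i$ and every $\mathcal G^c_j$ is a connected undirected graph.
\end{Assumption}

\subsection{Distributed algorithm}
The algorithm \cite[Eq.~(6)]{HM} reads
\begin{align}\label{alg1}
\begin{cases}
\dot z_{ij}=A_{ij}y_{ij}-\sum_{kj\in\mathcal N^c_{ij}}(z_{ij}-z_{kj}),\\
\dot x_{ij}=-\dot z_{ij}-\sum_{kj\in\mathcal N^c_{ij}}(x_{ij}-x_{kj}),\\
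\dot\xi_{ij}=-\sum_{ik\in\mathcal N^R_{ij}}(y_{ij}-y_{ik}),\\
y_{ij}=\xi_{ij}+A_{ij}x_{ij}-b_{ij}.
\end{cases}
\end{align}
After stacking, it is an instance of the system
\begin{align}\label{sys}
\begin{cases}
\dot{\bz}=B^T\by-L\bz,\\
\dot{\bx}=-\dot{\bz}-L\bx,\\
\dot{\bxi}=-K\by,\qquad \bxi(0)=0,\\
\by=\bxi+B\bx-d.
\end{cases}
\end{align}

\subsection{Convergence}
All of the analysis is contained in the next lemma, which is proved in Appendix~\ref{apA}. In its second part, $J$ should be thought of as copying the unknowns to the agents, and $S$ as adding up their residuals.

\begin{Lemma}\label{key}
Let $L$ and $K$ be symmetric positive semidefinite, and let $B$ and $d$ be arbitrary, of compatible sizes.

(i) Along every solution of \eqref{sys}, the vectors $\bx,\by,\bz,\bxi$ converge with error $O(e^{-\alpha t})$, where $\alpha>0$ depends only on $L,K,B$. Moreover, $\dot{\bx}$, $L\bx$ and $K\by$ tend to zero.

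(ii) Suppose that matrices $J,S$ and a number $\gamma>0$ satisfy
\begin{equation}\label{JS}
\begin{gathered}
\ker L=\Image J,\qquad \ker K=\Image S^T,\\
SS^T=\gamma I_m,\qquad SBJ=A,\qquad Sd=b.
\end{gathered}
\end{equation}
Then the limits of $\bx$ and $\by$ are
\begin{align}\label{lim}
\bx_\infty=Jx^*,\qquad \by_\infty=\gamma^{-1}S^T(Ax^*-b)
\end{align}
for some least square solution $x^*$ of \eqref{eq}, and $\by_\infty=0$ if and only if $Ax^*=b$.
\end{Lemma}

Checking \eqref{JS} for the grid gives the first theorem; see Appendix~\ref{apB}.

\begin{Theorem}[{\cite[Theorem 1]{HM}}]\label{th1}
Under Assumption~\ref{as1}, consider any solution of \eqref{alg1} with all $\xi_{ij}(0)=0$. There is a least square solution $x^*=\col(x_1^*,\ldots,x_n^*)$ of \eqref{eq} such that, for all $i,j$,
\[
x_{ij}(t)\to x_j^*,\qquad y_{ij}(t)\to\tfrac1n(A_ix^*-b_i)
\]
exponentially. In particular, $Ax^*=b$ if and only if all $y_{ij}(t)$ tend to zero.
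\end{Theorem}

\begin{Remark}
The spectral statement \cite[Lemma 2]{HM} is now a consequence of convergence. In the variables $(\bx,\by,\bz)$, system \eqref{sys} is linear and homogeneous, with a matrix $M$ that does not depend on $d$. Every initial value occurs for some $d$, so $e^{Mt}$ converges by Lemma~\ref{key}(i). Hence the nonzero eigenvalues of $M$ have negative real parts, and a zero eigenvalue is non-defective.
\end{Remark}

\begin{Remark}
One could also apply the usual primal--dual argument. In the notation of Appendix~\ref{apA}, and with $w=\bx+\bz$, system \eqref{sys} is the saddle flow of
\[
\tfrac12\Vert B\bx+R\eta-d\Vert^2+\bx^TL\bx-w^TL\bx .
\]
That argument first produces a saddle point and differentiates the squared distance to it. The derivative is only semidefinite, so one must then study an invariant set, prove convergence to a single point, and show separately that the rate is exponential. The inequality $\dot V\le-2\alpha V$ of Appendix~\ref{apA} replaces all of these steps. It also gives the explicit rate \eqref{rate}, which we have not tried to optimize.
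\end{Remark}

\section{Convergence under heterogeneous partitions}
The agents are now grouped into $c$ clusters, and cluster $i$ has agents $i_1,\ldots,i_{c_i}$. The clusters communicate over a graph $\mathbb G$, in which cluster $i$ has the neighbor set $\mathcal N_i$. Inside cluster $i$ the graph is $\mathbb G_i$, in which agent $i_j$ has the neighbor set $\mathcal N_{ij}$. A bar denotes stacking within a cluster, as in $\bar x_i=\col(x_{i1},\ldots,x_{ic_i})$.

\begin{Assumption}\label{as2}
Each of $\mathbb G,\mathbb G_1,\ldots,\mathbb G_c$ is a connected undirected graph.
\end{Assumption}

\subsection{Heterogeneous partition of Case 1}
Each cluster holds a block of columns and divides it by rows:
\begin{align*}
A&=[A_1,\ldots,A_c], & A_i&=\col(A_{i1},\ldots,A_{ic_i}),\\
b&=b_1+\cdots+b_c, & b_i&=\col(b_{i1},\ldots,b_{ic_i}).
\end{align*}
Agent $i_j$ knows $A_{ij}\in\mathbb R^{m_{ij}\times n_i}$ and $b_{ij}\in\mathbb R^{m_{ij}}$. Define $E_{ij}\in\mathbb R^{m_{ij}\times m}$ by $\col(E_{i1},\ldots,E_{ic_i})=I_m$. The algorithm \cite[Eq.~(19)]{HM} reads
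\begin{align}\label{alg2}
\begin{cases}
\dot z_{ij}=A_{ij}^Ty_{ij}-\sum_{i_k\in\mathcal N_{ij}}(z_{ij}-z_{ik}),\\
\dot x_{ij}=-\dot z_{ij}-\sum_{i_k\in\mathcal N_{ij}}(x_{ij}-x_{ik}),\\
\dot\xi_{ij}=-\sum_{k\in\mathcal N_i}(y_{ij}-E_{ij}\bar y_k),\\
y_{ij}=\xi_{ij}+A_{ij}x_{ij}-b_{ij}.
\end{cases}
\end{align}
The following theorem is proved in Appendix~\ref{apC}.

\begin{Theorem}[{\cite[Theorem 2]{HM}}]\label{th2}
Under Assumption~\ref{as2}, consider any solution of \eqref{alg2} with all $\xi_{ij}(0)=0$. There is a least square solution $x^*=\col(x_1^*,\ldots,x_c^*)$ of \eqref{eq}, with $x_i^*\in\mathbb R^{n_i}$, such that, for all $i,j$,
\[
x_{ij}(t)\to x_i^*,\qquad \bar y_i(t)\to\tfrac1c(Ax^*-b)
\]
exponentially. In particular, $Ax^*=b$ if and only if all $y_{ij}(t)$ tend to zero.
\end{Theorem}

\subsection{Heterogeneous partition of Case 2}
Each cluster holds a block of rows and divides it by columns:
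\begin{align*}
A&=\col(A_1,\ldots,A_c), & A_i&=[A_{i1},\ldots,A_{ic_i}],\\
b&=\col(b_1,\ldots,b_c), & b_i&=b_{i1}+\cdots+b_{ic_i}.
\end{align*}
Agent $i_j$ knows $A_{ij}\in\mathbb R^{m_i\times n_{ij}}$ and $b_{ij}\in\mathbb R^{m_i}$. Now define $E_{ij}\in\mathbb R^{n_{ij}\times n}$ by $\col(E_{i1},\ldots,E_{ic_i})=I_n$. The algorithm \cite[Eq.~(27)]{HM} reads
\begin{align}\label{alg3}
\begin{cases}
\dot z_{ij}=c_iA_{ij}^Ty_{ij}-\sum_{k\in\mathcal N_i}(z_{ij}-E_{ij}\bar z_k),\\
\dot x_{ij}=-\dot z_{ij}-\sum_{k\in\mathcal N_i}(x_{ij}-E_{ij}\bar x_k),\\
\dot\xi_{ij}=-\sum_{i_k\in\mathcal N_{ij}}(y_{ij}-y_{ik}),\\
y_{ij}=\xi_{ij}+A_{ij}x_{ij}-b_{ij}.
\end{cases}
\end{align}
The following theorem is proved in Appendix~\ref{apD}.

\begin{Theorem}[{\cite[Theorem 3]{HM}}]\label{th3}
Under Assumption~\ref{as2}, consider any solution of \eqref{alg3} with all $\xi_{ij}(0)=0$. There is a least square solution $x^*$ of \eqref{eq} such that, for all $i,j$,
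\[
\bar x_i(t)\to x^*,\qquad y_{ij}(t)\to\tfrac1{c_i}(A_ix^*-b_i)
\]
exponentially. In particular, $Ax^*=b$ if and only if all $y_{ij}(t)$ tend to zero.
\end{Theorem}

\begin{Remark}
The weights $c_i$ in \eqref{alg3} are the reason for the second spectral analysis in \cite[Lemma 3]{HM}. Since the equation for $\xi_{ij}$ couples only agents of one cluster, multiplying $y_{ij}$ and $\xi_{ij}$ by $\sqrt{c_i}$ leaves that equation unchanged and brings \eqref{alg3} to the form \eqref{sys}.
\end{Remark}

\section{Conclusion}
The three algorithms of \cite{HM} reduce to one damped oscillator whose velocity stays orthogonal to the kernel of the damping matrix. Its energy and the energy of its derivative together give exponential convergence, for every matrix $A$ and all initial values of $x_{ij}$ and $z_{ij}$. The normal equation and the solvability test follow by passing to the limit. The argument uses the symmetry of the Laplacians and, like \cite{HM}, does not cover directed graphs.

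\appendices
\section{Proof of Lemma~\ref{key}}\label{apA}
System \eqref{sys} is affine with constant coefficients, so its solutions are smooth and exist for all $t\ge0$.

\emph{Proof of (i).} Firstly, we derive the oscillator. Let $R$ be a symmetric square root of $K$, and put $\eta(t)=-\int_0^tR\by(s)\,ds$, so that $\bxi=R\eta$. Define
\begin{gather*}
q=\col(\bx,\eta),\qquad C=[B,\ R],\\
\Lambda=\diag(L,0),\qquad H=C^TC+2\Lambda .
\end{gather*}
Then \eqref{sys} gives $\by=Cq-d$ and
\begin{align}\label{first}
\dot q=-C^T\by+\Lambda\col(\bz-\bx,0).
\end{align}
Differentiate \eqref{first} and insert $\dot{\by}=C\dot q$ and $\dot{\bz}-\dot{\bx}=-2\dot{\bx}-L\bx$. The result is
\begin{align}\label{osc}
\ddot q+H\dot q+\Lambda^2q=0.
\end{align}
If $Hv=0$, then $\Vert Cv\Vert^2+2v^T\Lambda v=0$, so $Cv=0$ and $\Lambda v=0$. By \eqref{first}, $v^T\dot q=0$ for all $t$. Thus $\dot q$, and with it $\ddot q$, is always orthogonal to $\ker H$.

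Secondly, we estimate the function
\[
V=\Vert\dot q\Vert^2+\Vert\Lambda q\Vert^2+\Vert\ddot q\Vert^2+\Vert\Lambda\dot q\Vert^2 .
\]
Let $\mu>0$ be a lower bound for the positive eigenvalues of $H$ and of $\Lambda$, and write $W=\Vert\dot q\Vert^2+\Vert\ddot q\Vert^2$. By \eqref{osc}, its time derivative, and \eqref{f1},
\begin{align}\label{dV}
\dot V&=2\dot q^T(\ddot q+\Lambda^2q)+2\ddot q^T(\dddot q+\Lambda^2\dot q)\notag\\
&=-2\dot q^TH\dot q-2\ddot q^TH\ddot q\le-2\mu W.
\end{align}
By \eqref{f2}, \eqref{osc} and the Cauchy--Schwarz inequality,
\[
\mu^2\Vert\Lambda q\Vert^2\le\Vert\Lambda^2q\Vert^2=\Vert\ddot q+H\dot q\Vert^2\le(1+\Vert H\Vert^2)W .
\]
The other three terms of $V$ add up to at most $(1+\Vert\Lambda\Vert^2)W$. Hence $\alpha V\le\mu W$ for
\begin{align}\label{rate}
\alpha=\frac{\mu}{1+\Vert\Lambda\Vert^2+\mu^{-2}(1+\Vert H\Vert^2)} .
\end{align}
With \eqref{dV}, this gives $\dot V\le-2\alpha V$, and so $V(t)\le V(0)e^{-2\alpha t}$.

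Since $\dot q=\col(\dot{\bx},-R\by)$ and $\Lambda q=\col(L\bx,0)$, the vectors $\dot{\bx}$, $L\bx$ and $K\by=R(R\by)$ are $O(e^{-\alpha t})$. So are $\dot{\bz}=-\dot{\bx}-L\bx$ and $\dot{\bxi}=-K\by$. Integration over $[t,\infty)$ shows that $\bx,\bz,\bxi$, and hence $\by$, converge with error $O(e^{-\alpha t})$.

\emph{Proof of (ii).} By (i), $L\bx_\infty=0$ and $K\by_\infty=0$. So \eqref{JS} gives $\bx_\infty=Jx^*$ and $\by_\infty=S^Tr$ for some $x^*\in\mathbb R^n$ and $r\in\mathbb R^m$. As $K$ and $L$ are symmetric, \eqref{JS} also gives $SK=0$ and $J^TL=0$.

From $SK=0$ and $\bxi(0)=0$ we get $S\bxi\equiv0$, and therefore
\[
\gamma r=S\by_\infty=SBJx^*-Sd=Ax^*-b .
\]
This proves \eqref{lim}, and shows that $\by_\infty=0$ if and only if $Ax^*=b$. From $J^TL=0$ we get $J^T\dot{\bx}=-J^TB^T\by$. Letting $t\to\infty$ yields
\[
0=J^TB^TS^Tr=A^Tr=\gamma^{-1}A^T(Ax^*-b).
\]
Thus $x^*$ is a least square solution. \hfill$\square$

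\section{Proof of Theorem~\ref{th1}}\label{apB}
Let $\bx=\col(x_{ij})$, and define $\by,\bz,\bxi$ in the same way. Let $e_j$ be the $j$th unit vector of $\mathbb R^n$. Then \eqref{alg1} is \eqref{sys} with
\begin{align*}
B&=\diag(A_{ij}), & d&=\col(b_{ij}),\\
L&=\textstyle\sum_jL_{\mathcal G^c_j}\otimes e_je_j^T, & K&=\diag(L_{\mathcal G^R_i}).
\end{align*}
By Assumption~\ref{as1}, $L$ and $K$ are symmetric positive semidefinite. Their kernels consist of the vectors that are constant on each column of the grid and on each row, respectively. These are the images of $J$ and $S^T$ for
\[
J=1_m\otimes I_n,\qquad S=I_m\otimes1_n^T .
\]
Moreover, $SS^T=nI_m$, $(SBJv)_i=\sum_jA_{ij}v_j$ for $v\in\mathbb R^n$, and $(Sd)_i=\sum_jb_{ij}=b_i$. So \eqref{JS} holds with $\gamma=n$, and Lemma~\ref{key} gives the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{th2}}\label{apC}
With the same stacking, \eqref{alg2} is \eqref{sys} with
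\begin{align*}
B&=\diag(A_{ij}), & d&=\col(b_{ij}),\\
L&=\diag(L_{\mathbb G_i}\otimes I_{n_i}), & K&=L_{\mathbb G}\otimes I_m .
\end{align*}
By Assumption~\ref{as2}, $L$ and $K$ are symmetric positive semidefinite, and their kernels are the images of $J$ and $S^T$ for
\[
J=\diag(1_{c_i}\otimes I_{n_i}),\qquad S=1_c^T\otimes I_m .
\]
Here $BJ=\diag(A_1,\ldots,A_c)$, so $SBJ=[A_1,\ldots,A_c]=A$. Also $Sd=\sum_ib_i=b$ and $SS^T=cI_m$. Lemma~\ref{key} with $\gamma=c$ gives the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{th3}}\label{apD}
Stack $\bx$ and $\bz$ as before, but let $\by=\col(\sqrt{c_i}\,y_{ij})$ and $\bxi=\col(\sqrt{c_i}\,\xi_{ij})$. Put
\begin{align*}
B&=\diag(\sqrt{c_i}\,A_{ij}), & d&=\col(\sqrt{c_i}\,b_{ij}),\\
L&=L_{\mathbb G}\otimes I_n, & K&=\diag(L_{\mathbb G_i}\otimes I_{m_i}).
\end{align*}
Then $B^T\by=\col(c_iA_{ij}^Ty_{ij})$, and \eqref{alg3} is \eqref{sys}. By Assumption~\ref{as2}, $L$ and $K$ are symmetric positive semidefinite, and their kernels are the images of $J$ and $S^T$ for
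\[
J=1_c\otimes I_n,\qquad S=\diag(c_i^{-1/2}\,1_{c_i}^T\otimes I_{m_i}).
\]
Here $SB=\diag(A_1,\ldots,A_c)$, so $SBJ=\col(A_1,\ldots,A_c)=A$. Also $Sd=\col(b_1,\ldots,b_c)=b$ and $SS^T=I_m$. Lemma~\ref{key} with $\gamma=1$ gives $\bar x_i\to x^*$ and $\sqrt{c_i}\,y_{ij}\to c_i^{-1/2}(A_ix^*-b_i)$ exponentially, which is the theorem. \hfill$\square$

\end{document}
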